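# Regularized Chance Constrained Problems: The Minimum Number of Nondegenerate Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how few stationary points a smooth regularization of a chance constrained problem with discrete distribution can have. We consider $C^2$ problems under compactness and nondegeneracy conditions, with a scenario active at every critical point, and we count points below a fixed objective level. We determine the exact minimum over all sufficiently accurate nondegenerate regularizations whose auxiliary variables can be chosen continuously. Each critical point contributes the Banzhaf swing number of its least probable active scenario. The regularization of Adam and Branda can exceed this minimum exponentially, but attains it when the scenarios receive parameters of different orders. For equal probabilities, we also construct an optimal regularization with one parameter. Finally, we consider bounded linear problems in general position with $n$ variables, no deterministic constraints and jointly satisfiable equiprobable scenarios, of which $k$ may be violated. They have $\binom{n-1+k}{k}$ stationary points, whereas the minimum after regularization is the Delannoy number $D(n-1,k)$.

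**Keywords** Chance constrained programming · Regularization · Stationary points · Morse theory · Lower bounds

**Mathematics Subject Classification** 90C15 · 90C26 · 58E05

## 1 Introduction

A chance constrained problem (CCP) with finitely many scenarios allows any set of scenarios of small probability to be violated. Its feasible set is a union of many pieces, and it is usually regularized before a nonlinear programming solver is applied. Since such a solver looks for stationary points, it matters how many of them the regularized problem has.

Adam and Branda [1] derived strong stationarity conditions for CCP and proposed a regularization with a parameter $t\to\infty$. Their convergence theorem yields only stationary points of a relaxed problem. In their experiments, the method nevertheless almost always found a stationary point of the CCP, and they suggested that this is because regularization reduces the set of stationary points. The scheme was extended to joint constraints in [2]. Other approximations and their limits were studied in [3–5], and a recent lifted penalty approach in [6]. These papers analyze the quality of limit points. We are not aware of an earlier sharp bound on the number of stationary points that is valid for a general class of regularizations.

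Several of our tools are known. Morse theory for nonlinear programs was developed in [7, 8] and for piecewise smooth functions in [9]. The binomial multiplicities that we meet for equal probabilities appear in [10] for the $k$-nearest-neighbor distance. Lämmel and Shikhman [11, 12] studied saddle points of particular reformulations and regularizations of cardinality and complementarity constraints. We also use homological linking [13], cycles in near-cones [14], the count of local minima in arrangements [15, 16] and critical points of products of linear functions [17].

We show that, for large $t$ and under Assumption 2.1 below, the suggested reduction does not take place. We attach a combinatorial multiplicity to each stationary point of the relaxed problem. It equals one at stationary points of the CCP and can be exponentially large elsewhere. Every nondegenerate regularization in the sense of Definition 2.2 has at least as many stationary points as the sum of these multiplicities. This bound is attained for every finite distribution. For the linear problems described in the abstract, it exceeds the number of stationary points of the CCP by a factor of at least $2^{k(n-1)/(k+n-1)}$.

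Section 2 introduces the multiplicities and the class of regularizations. The lower bound is proved in Sect. 3, and two regularizations attaining it are given in Sect. 4. In Sect. 5, we evaluate the bound for linear problems and compare it with the scheme of [1].

## 2 Problem Formulation and Critical Points

We consider the problem

$$
\begin{aligned}
\underset{x\in\mathbb R^n}{\text{minimize}}\quad & f(x)\\
\text{subject to}\quad & p(\{i: g_i(x)>0\})\le\varepsilon,\\
& h_j(x)\le 0,\quad j=1,\dots,J.
\end{aligned}\tag{1}
$$

Here $g_i=g(\cdot,\xi_i)$ corresponds to scenario $i\in\{1,\dots,S\}$, all functions are of class $C^2$, $0<\varepsilon<1$ and $p(V)=\sum_{i\in V}p_i$. We order the scenarios so that

$$0<p_1\le p_2\le\dots\le p_S .$$

For $\delta\in\mathbb R$, define the closed set

$$X_\delta:=\{x:\ p(\{i:g_i(x)>\delta\})\le\varepsilon,\ h(x)\le0\}.$$

Then $X_0=\bigcap_{\delta>0}X_\delta$ is the feasible set of (1). We put

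$$I_0(x):=\{i:g_i(x)=0\},\quad I_+(x):=\{i:g_i(x)>0\},\quad J_0(x):=\{j:h_j(x)=0\}.$$

When the argument is omitted, it is $\bar x$.

### 2.1 Critical Points and Their Swings

We call $\bar x\in X_0$ *critical* if there are $\lambda,\mu\ge0$ with

$$\nabla f(\bar x)+\sum_{i\in I_0}\lambda_i\nabla g_i(\bar x)+\sum_{j\in J_0}\mu_j\nabla h_j(\bar x)=0.\tag{2}$$

These are the $x$-components of the stationary points of the relaxed problem in [1]. Following [1, Theorem 2.1], we call $\bar x$ *stationary for (1)* if, for every $V\subset I_0$ with $p(I_+\cup V)\le\varepsilon$, the multipliers can be chosen with $\lambda_i=0$ on $V$.

We fix a level $b\in\mathbb R$ and count only points with $f\le b$ throughout the paper.

**Assumption 2.1** The following conditions hold.

- The set $X_\delta\cap\{f\le b\}$ is bounded for some $\delta>0$.
- At each $x\in X_0\cap\{f\le b\}$, the gradients $\nabla g_i(x)$, $i\in I_0(x)$, and $\nabla h_j(x)$, $j\in J_0(x)$, are linearly independent.
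- At each critical point $\bar x$ with $f(\bar x)\le b$, we have $f(\bar x)<b$ and $I_0\neq\emptyset$. The multipliers $\bar\lambda,\bar\mu$ in (2) are positive. The Hessian of the Lagrangian is nonsingular on the null space of the active gradients.

We denote the number of negative eigenvalues of this reduced Hessian by $q(\bar x)$. The *Lagrange system* of $\bar x$ consists of (2) and the equations $g_i=0$, $i\in I_0$, and $h_j=0$, $j\in J_0$, in the unknowns $(x,\lambda,\mu)$. Recall that the Jacobian of a Lagrange system is nonsingular exactly when the active gradients are independent and the reduced Hessian is nonsingular.

**Lemma 2.1** *Let Assumption 2.1 hold and let $x^t\to\bar x\in X_0\cap\{f\le b\}$. Let $(\kappa^t,\lambda^t,\mu^t)\ge0$ be nonzero, with $\mu^t$ supported on $J_0$, and let*

$$\kappa^t\nabla f(x^t)+\sum_{i=1}^S\lambda_i^t\nabla g_i(x^t)+\sum_{j=1}^J\mu_j^t\nabla h_j(x^t)=0.\tag{3}$$

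*Suppose that $\lambda_i^t\le o(1)\|\lambda^t\|$ for $i\notin I_0$. Then $\bar x$ is critical, $\kappa^t>0$ and $\lambda^t\ne0$ for large $t$, and $(\lambda^t,\mu^t)/\kappa^t$ converges to $(\bar\lambda,\bar\mu)$, extended by zeros.*

*Proof* Normalize the multipliers to unit length. Every cluster point satisfies (3) at $\bar x$ and vanishes on the inactive indices. By linear independence, its first component is positive. Hence $\bar x$ is critical, and the cluster point is a multiple of $(1,\bar\lambda,\bar\mu)$. Finally, $\bar\lambda\neq0$ by Assumption 2.1. □

It follows that there are finitely many critical points. Indeed, by the lemma, a convergent sequence of them eventually solves the Lagrange system of its limit with convergent multipliers, and this system has a locally unique solution.

**Definition 2.1** Let $\bar x$ be critical and let $i^*:=\min I_0$ be its least probable active scenario. A *swing* of $\bar x$ is a set $V\subset I_0\setminus\{i^*\}$ such that

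$$p(I_+\cup V)\le\varepsilon<p(I_+\cup V)+p_{i^*}.$$

We denote by $N_r(\theta)$ the number of pairs $(\bar x,V)$, where $V$ is a swing of $\bar x$, $f(\bar x)=\theta$ and $q(\bar x)+|V|=r$. Further, $N_r:=\sum_{\theta<b} N_r(\theta)$ and $N:=\sum_rN_r$.

The name comes from voting games, where the number of swings is the unnormalized Banzhaf index of player $i^*$, see [18].

Since the multipliers are unique and positive, $\bar x$ is stationary for (1) if and only if $p(I_+)+p_{i^*}>\varepsilon$. In this case, its only swing is the empty set. Thus $N$ is at least the number of stationary points of (1). If $p_i=1/S$ and $k:=\lfloor\varepsilon S\rfloor$, the number of swings of $\bar x$ equals

$$\binom{|I_0|-1}{k-|I_+|}.\tag{4}$$

### 2.2 Regularizations

Let $t$ run through a fixed sequence tending to infinity, and consider the problems

$$\underset{x,y}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad(x,y)\in M_t.\tag{5}$$

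Each $M_t$ is described by finitely many $C^2$ inequalities. Their number and the dimension of $y$ are arbitrary, and $y$ may be absent.

**Definition 2.2** Problems (5) form a *regularization* of (1) if, for every $\delta>0$ and all large $t$:

- (R1) $(x,y)\in M_t$ implies $x\in X_\delta$;
- (R2) there is a continuous map $y(\cdot)$ on $X_{-\delta}$ with $(x,y(x))\in M_t$;
- (R3) $M_t\cap\{f\le b\}$ is compact.

Both inner and outer approximations are allowed. The basic example is

$$
\begin{aligned}
\underset{x,y}{\text{minimize}}\quad & f(x)\\
\text{subject to}\quad & p^\top y\ge1-\varepsilon,\quad h(x)\le0,\\
& 0\le y_i\le1,\quad y_i\le e^{-t_ig_i(x)},\quad i=1,\dots,S,
\end{aligned}\tag{6}
$$

where all $t_i=t_i(t)$ tend to infinity. The choice $t_1=\dots=t_S=t$ is the scheme implemented in [1].

To check (R1), let $\varepsilon'$ be the smallest value of $p(V)$ exceeding $\varepsilon$. A feasible point with $x\notin X_\delta$ would satisfy $1-p^\top y\ge\varepsilon'(1-\max_ie^{-t_i\delta})>\varepsilon$ for large $t$, which is impossible. Condition (R2) holds with $y_i(x)=\min\{1,e^{-t_ig_i(x)}\}$, and (R3) follows from (R1) and Assumption 2.1. The same argument covers every $C^2$ regularizing function admitted in [1].

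A stationary point of (5) means a Karush–Kuhn–Tucker point. We call problem (5) *nondegenerate* if the following two conditions hold on $M_t\cap\{f\le b\}$:

- the Mangasarian–Fromovitz constraint qualification (MFCQ) is satisfied everywhere;
- each stationary point has independent active gradients, positive multipliers and a nonsingular reduced Hessian.

There are then finitely many stationary points. The *index* of such a point is the number of negative eigenvalues of its reduced Hessian.

We use singular homology with real coefficients and the following Morse inequality. It is a consequence of the deformation and cell attachment theorems in [7], see also [8].

**Theorem 2.1** ([7, 8]) *Let (5) be nondegenerate and satisfy (R3). Let $a^-<a^+\le b$ not be objective values of stationary points, and put $M^\pm:=M_t\cap\{f\le a^\pm\}$. Then (5) has at least $\dim H_r(M^+,M^-)$ stationary points of index $r$ with $a^-<f<a^+$.*

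## 3 Lower Bound

**Theorem 3.1** *Let Assumption 2.1 hold, let (5) be a regularization of (1) and let $\eta>0$. If $t$ is large enough and (5) is nondegenerate, then for all $r$ and $\theta<b$ it has at least $N_r(\theta)$ stationary points of index $r$ with $|f-\theta|<\eta$. Moreover, it has at least $N_r$ stationary points of index $r$, and at least $N$ in total.*

*Proof* We may decrease $\eta$. Hence assume that the intervals $[\theta-\eta,\theta+\eta]$ around the finitely many critical values are disjoint and lie below $b$. It then suffices to prove the first statement for one critical value $\theta$. We construct cycles in $X_{-\delta}$ and show that they remain independent in $X_\delta$.

*Step 1: local coordinates.* Let $\bar x$ be critical with $f(\bar x)=\theta$ and put $q=q(\bar x)$. By linear independence, there are $C^2$ coordinates $(z,s,u,v)$ centered at $\bar x$ with

$$z=(g_i(x))_{i\in I_0},\qquad s=(h_j(x))_{j\in J_0},\qquad u\in\mathbb R^q.$$

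Let $F$ denote $f-\theta$ in these coordinates. Then $\nabla_zF(0)=-\bar\lambda$ and $\nabla_sF(0)=-\bar\mu$, and $F(0,0,\cdot,\cdot)$ has a nondegenerate critical point of index $q$ at the origin. After a linear change of $(u,v)$, we may choose a coordinate cube $U=[-\rho,\rho]^n$ on which:

- $F$ is strictly decreasing in each $z_i$ and each $s_j$;
- $F(0,0,u,0)<0$ for $u\ne0$, and $F(0,0,0,v)>0$ for $v\ne0$;
- the functions $g_i$, $i\notin I_0$, and $h_j$, $j\notin J_0$, do not vanish.

We take the cubes of different critical points to be disjoint.

*Step 2: two linked sets.* Define

$$
\begin{aligned}
W&:=\{w\in\mathbb R_+^{I_0}:\ p(I_+\cup\operatorname{supp}w)\le\varepsilon\}\times\mathbb R^q,\\
C&:=\{(w,u)\in W:\ \|(w,u)\|_\infty\le\rho/2\},\\
E_\delta&:=\{(z,s,u,v)\in U:\ z\le\delta\mathbf 1,\ s\le0,\ u=0\}.
\end{aligned}\tag{7}
$$

Let $\partial C$ be the subset of $C$ where the norm equals $\rho/2$, and put

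$$e_\delta(w,u):=(w-\delta\mathbf 1,0,u,0).$$

By Step 1, we have $F\circ e_0\le0$ on $C$ and $F\ge0$ on $E_0$, in both cases with equality only at the origin. By compactness, if first $\eta$ and then $\delta\in(0,\rho/4)$ are small enough, then

$$
\begin{aligned}
&F\circ e_\delta<\eta\ \text{ on }C, &&F\circ e_\delta<-\eta\ \text{ on }\partial C,\\
&F>-\eta\ \text{ on }E_\delta, &&F>\eta\ \text{ on }E_\delta\cap\partial U.
\end{aligned}\tag{8}
$$

We also require $|g_i|>\delta$ on $U$ for $i\notin I_0$. At the point $e_\delta(w,u)$, the scenarios with $g_i>-\delta$ are then exactly $I_+\cup\operatorname{supp}w$. Hence $e_\delta(C)\subset X_{-\delta}$.

Take $\eta$ and $\delta$ common to all critical points, and let $t$ be so large that (R1)–(R3) hold. Since the inequalities in (8) are strict, we may decrease $\eta$ slightly so that $\theta\pm\eta$ are not values of stationary points of (5). Put $M^\pm:=M_t\cap\{f\le\theta\pm\eta\}$. By (R2) and (8), the map $e_\delta$ lifts to a continuous map of pairs

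$$\iota:(C,\partial C)\to(M^+,M^-).$$

*Step 3: the cycles survive.* Let

$$O:=\{(x,y)\in M^+:x\in\operatorname{int}U\},\qquad K:=\{(x,y)\in M^+:x\in E_\delta\}.$$

The set $O$ is open in $M^+$ and contains $\iota(C)$. The set $K$ is closed. By (8), it lies in $O$ and misses $M^-$.

On $O$ define $\Phi(x,y):=((z-\delta\mathbf 1)_+,u)$, where the positive part is taken componentwise. By (R1), the map $\Phi$ takes values in $W$ and its zero set is $K$. Inclusion, excision and $\Phi$ give a linear map

$$H_r(M^+,M^-)\to H_r(M^+,M^+\setminus K)\cong H_r(O,O\setminus K)\to H_r(W,W\setminus\{0\}).\tag{9}$$

The composition of $\iota_*$ with (9) is induced by $(w,u)\mapsto((w-2\delta\mathbf 1)_+,u)$. Since $2\delta<\rho/2$, decreasing the shift to zero is a homotopy of pairs to the inclusion $(C,\partial C)\subset(W,W\setminus\{0\})$. As $W$ is a cone, this inclusion induces an isomorphism.

If we compose $\iota_*$ with the map (9) of another critical point at level $\theta$, we get zero, because $\iota(C)$ misses the set $K$ of that point. Therefore

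$$\dim H_r(M^+,M^-)\ge\sum_{\bar x\text{ critical},\ f(\bar x)=\theta}\dim H_r(W_{\bar x},W_{\bar x}\setminus\{0\})\ge N_r(\theta).$$

The last inequality is Lemma 7.1 in the Appendix. Theorem 2.1 finishes the proof. □

The proof uses no information on the derivatives of the constraints describing $M_t$, apart from nondegeneracy. In particular, they need not approximate the derivatives of $g_i$ in any sense.

## 4 Regularized Problems Attaining the Bound

We work with Fritz John points, which include both the stationary points and the feasible points violating MFCQ. We use a standard consequence of the inverse function theorem. Suppose that systems of equations converge locally in $C^1$ to a system with a nonsingular solution. Then, in a fixed small neighborhood of this solution, they eventually have exactly one solution. It is nonsingular and converges to the solution of the limit system.

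### 4.1 Arbitrary Probabilities

The Fritz John conditions for (6) consist of (3), complementarity and

$$\lambda_i=\gamma_it_ie^{-t_ig_i(x)},\qquad\alpha p_i=\beta_i+\gamma_i.$$

Here $\alpha\ge0$ belongs to the constraint $p^\top y\ge1-\varepsilon$, and $\gamma_i\ge0$ to the exponential constraint. The multiplier $\beta_i$ is nonnegative if $y_i=1$, nonpositive if $y_i=0$ and zero otherwise. We omit the superscript $t$.

The first lemma adapts the argument of [1, Theorem 3.1].

**Lemma 4.1** *Let Assumption 2.1 hold. Every sequence of Fritz John points of (6) with $f\le b$ and $t\to\infty$ has a subsequence with the following properties.*

1. *After scaling, $\kappa=1$ and $(x,\lambda,\mu)\to(\bar x,\bar\lambda,\bar\mu)$ for a critical point $\bar x$.*
2. *The set $B:=I_+(x)$ is constant and contains an index $l\in I_0(\bar x)$ with $\lim y_l>0$.*
3. *We have $\alpha>0$, $y_i=\min\{1,e^{-t_ig_i(x)}\}$ and*

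$$\sum_{i\in B}p_iy_i=p(B)-\varepsilon,\qquad
\lambda_i\begin{cases}=0&\text{if }g_i(x)<0,\\ \in[0,\alpha p_it_i]&\text{if }g_i(x)=0,\\ =\alpha p_it_iy_i&\text{if }g_i(x)>0.\end{cases}\tag{10}$$

*Proof* By (R1) and compactness, we may assume that $x\to\bar x\in X_0$, that $y$ converges and that $B$ is constant.

If $\alpha=0$, then $\gamma_i=-\beta_i$. A positive $\gamma_i$ would force both $y_i=0$ and $y_i=e^{-t_ig_i(x)}$. Hence $\beta=\gamma=\lambda=0$, which Lemma 2.1 excludes for large $t$.

Thus $\alpha>0$. It follows that $p^\top y=1-\varepsilon$ and that, for each $i$, one of $\beta_i,\gamma_i$ is positive. This gives property 3.

Since $\varepsilon>0$, the set $B$ is nonempty. The sum in (10) is therefore a positive constant, so $\lim y_l>0$ for some $l\in B$. Then $t_lg_l(x)$ is bounded and $l\in I_0(\bar x)$. For $i\in I_+(\bar x)$ we obtain

$$\frac{\lambda_i}{\lambda_l}=\frac{p_it_ie^{-t_ig_i(x)}}{p_lt_ly_l}\to0,$$

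while $\lambda_i=0$ eventually if $g_i(\bar x)<0$. Lemma 2.1 yields property 1. □

**Theorem 4.1** *Let Assumption 2.1 hold. Let $t_1\to\infty$ and $t_{i+1}/t_i\to\infty$ for all $i<S$, for instance $t_i=t(\log t)^i$. Then, for large $t$, problem (6) is nondegenerate and has exactly $N$ stationary points, of which $N_r$ have index $r$. The number of them converging to a critical point equals the number of its swings.*

*Proof* Take a subsequence from Lemma 4.1. Since $\bar\lambda_i>0$, relation (10) gives $g_i(x)\ge0$ for $i\in I_0$. It also gives $\alpha\ge\lambda_{i^*}/(p_{i^*}t_{i^*})$. Put $V:=(B\cap I_0)\setminus\{i^*\}$. For $i\in V$ we have $i>i^*$, and hence

$$y_i=\frac{\lambda_i}{\alpha p_it_i}\le\frac{\lambda_i\,p_{i^*}t_{i^*}}{\lambda_{i^*}\,p_it_i}\to0.$$

Consequently $l=i^*$ and $B=I_+\cup V\cup\{i^*\}$. With $\sigma:=p(B)-\varepsilon$, relation (10) implies $p_{i^*}y_{i^*}\to\sigma$. Thus $0<\sigma\le p_{i^*}$, which says precisely that $V$ is a swing.

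Put $a:=\alpha t_{i^*}$, so that $a\to\bar\lambda_{i^*}/\sigma$. The unknowns $(x,\lambda_{I_0},\mu_{J_0},a)$ satisfy

$$
\begin{aligned}
&\nabla f+\sum_{i\in I_0}\lambda_i\nabla g_i+\sum_{j\in J_0}\mu_j\nabla h_j+\frac a{t_{i^*}}\sum_{i\in I_+}p_it_ie^{-t_ig_i}\nabla g_i=0,\\
&h_j=0\quad(j\in J_0),\qquad g_i=0\quad(i\in I_0\setminus B),\\
&g_i=\frac1{t_i}\log\frac{a\,p_it_i}{\lambda_it_{i^*}}\quad(i\in I_0\cap B),\\
&\frac{\lambda_{i^*}}a+\sum_{i\in V}\frac{\lambda_it_{i^*}}{a\,t_i}+\sum_{i\in I_+}p_ie^{-t_ig_i}=\sigma.
\end{aligned}\tag{11}
$$

Now let $\bar x$ be any critical point and $V$ any of its swings, and define $B$ and $\sigma$ as above. Near $(\bar x,\bar\lambda,\bar\mu,\bar\lambda_{i^*}/\sigma)$, system (11) converges in $C^1$ to the Lagrange system of $\bar x$ augmented by the equation $\lambda_{i^*}/a=\sigma$. The limit Jacobian is block triangular and nonsingular. Hence (11) has exactly one solution near this point for large $t$.

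We verify that this solution gives a stationary point of (6). For $i\in V$, the logarithm in (11) tends to infinity, so $g_i(x)>0$. The last equation reads $\sum_{i\in B}p_ie^{-t_ig_i}=\sigma$. If $B\ne\{i^*\}$, the term of $i^*$ is smaller than $\sigma\le p_{i^*}$. If $B=\{i^*\}$, it equals $p_{i^*}-\varepsilon$. In both cases $g_{i^*}(x)>0$, and so $I_+(x)=B$. For $i\in I_0\setminus B$ and large $t$, we have

$$0<\lambda_i<\alpha p_it_i,$$

because $\alpha t_i=a\,t_i/t_{i^*}\to\infty$. Therefore $x$ and $y_i=\min\{1,e^{-t_ig_i(x)}\}$ form a stationary point at which all active constraints have positive multipliers.

System (11) arises from the Lagrange system of this stationary point by eliminating or introducing explicitly defined variables and by smooth invertible transformations. These operations preserve nonsingularity of the Jacobian. Hence the active gradients are independent and the reduced Hessian is nonsingular.

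Different pairs $(\bar x,V)$ give different points, so we have found $N$ stationary points. If other Fritz John points existed for arbitrarily large $t$, the first part of the proof would contradict local uniqueness in (11). Thus (6) is nondegenerate and has exactly $N$ stationary points. By Theorem 3.1, at least $N_r$ of them have index $r$ for every $r$, so equality holds. □

### 4.2 Equal Probabilities and a Single Parameter

For equal probabilities, parameters of different orders can be avoided. Let $p_i=1/S$ and $k=\lfloor\varepsilon S\rfloor\ge1$. We encode the violated scenarios by the roots of a monic polynomial $\pi$ of degree $k$, whose $k$ free coefficients are the auxiliary variables:

$$
\begin{aligned}
\underset{x,\pi}{\text{minimize}}\quad & f(x)\\
\text{subject to}\quad & \sum_{i=1}^S\pi(i)^2e^{tg_i(x)}\le1,\quad h(x)\le0.
\end{aligned}\tag{12}
$$

This problem is convex in $\pi$. For convex data, it is also convex in $x$.

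**Theorem 4.2** *Let Assumption 2.1 hold, with $p_i=1/S$ and $k\ge1$. Then (12) is a regularization of (1), and all conclusions of Theorem 4.1 hold for it.*

*Proof* Let $z_*$ be the $(k+1)$-th largest of the numbers $g_i(x)$. If $(x,\pi)$ is feasible, then $|\pi(i)|\le e^{-tz_*/2}$ at $k+1$ distinct integers. The Lagrange interpolation formula for the leading coefficient gives the first estimate in

$$1\le(k+1)e^{-tz_*/2},\qquad\min_\pi\sum_i\pi(i)^2e^{tg_i(x)}\le S^{2k+1}e^{tz_*}.\tag{13}$$

The second estimate holds for every $x$. It follows by placing the roots at the indices of the $k$ largest $g_i(x)$.

The first estimate implies (R1). The second implies (R2), since the minimizing polynomial is unique and continuous in $x$. Feasible polynomials are bounded for bounded $x$, which gives (R3).

*Step 1: limits of Fritz John points.* Consider Fritz John points with $f\le b$ and $x\to\bar x$. Denote the multiplier of the first constraint by $\alpha/t$ and put $\omega_i:=\pi(i)e^{tg_i(x)}$. Then (3) holds with $\lambda_i=\alpha\pi(i)\omega_i$. Lemma 2.1 excludes $\alpha=0$ for large $t$. Hence

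$$\sum_i\lambda_i=\alpha,\qquad\sum_i\omega_i\psi(i)=0\quad\text{for all polynomials }\psi\text{ with }\deg\psi<k.\tag{14}$$

Thus $\pi$ attains the minimum in (13), and this minimum equals one. The two estimates show that $tz_*$ is bounded. In particular, $|I_+|+|I_0|\ge k+1$.

Since $\pi$ is bounded at $k+1$ of the nodes, its coefficients are bounded. The numbers $\omega_i$ are therefore bounded outside the indices of the $k$ largest $g_i(x)$. By (14) and interpolation, they are bounded at these $k$ indices as well. It follows that

$$\lambda_i/\alpha=\pi(i)^2e^{tg_i(x)}=\omega_i^2e^{-tg_i(x)}\to0\quad\text{for }i\notin I_0.\tag{15}$$

By Lemma 2.1, we may take $\kappa=1$, the point $\bar x$ is critical and $(\lambda,\mu)\to(\bar\lambda,\bar\mu)$. Along a subsequence, $\alpha$, $\pi$ and $\omega$ converge too. The limit of $\pi$ does not vanish on $I_0$, because $\bar\lambda_i>0$ there.

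*Step 2: the limit system.* Take $(x,\lambda_{I_0},\mu_{J_0},\alpha,\pi,\omega_{I_+})$ as unknowns. The stationarity conditions consist of (3), (14), the equations $h_j=0$ for $j\in J_0$, and

$$g_i=\frac1t\log\frac{\lambda_i}{\alpha\pi(i)^2}\quad(i\in I_0),\qquad\pi(i)=\omega_ie^{-tg_i}\quad(i\in I_+).$$

In (3) and (14) we make the following substitutions:

- $\omega_i=\lambda_i/(\alpha\pi(i))$ for $i\in I_0$;
- $\lambda_i=\alpha\omega_i^2e^{-tg_i}$ for $i\in I_+$;
- $\omega_i=\pi(i)e^{tg_i}$ and $\lambda_i=\alpha\pi(i)^2e^{tg_i}$ for the remaining $i$.

The system converges locally in $C^1$ to a block triangular system. Its first block is the Lagrange system of $\bar x$, and its second block is $\alpha=\sum_{i\in I_0}\lambda_i$. At their solution, the third block is, up to the factor $\alpha$, the Lagrange system for critical points of

$$\Psi(\pi):=\sum_{i\in I_0}\bar\lambda_i\log|\pi(i)|$$

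on the affine space $L$ of monic polynomials of degree $k$ vanishing on $I_+$.

*Step 3: counting.* We use the classical argument of Stieltjes in the form of [17]. Put $m:=|I_0|$ and $r:=\dim L=k-|I_+|$, where $r<m$. The $m$ hyperplanes $\pi(i)=0$, $i\in I_0$, are in general position in $L$: any $r$ of them meet in exactly one point and no $r+1$ meet. They therefore cut out $\binom{m-1}{r}$ bounded regions [19]. For $r=0$, the single point $L$ is the only region.

In a nonzero direction $\psi$ of $L$, the second derivative of $\Psi$ equals

$$-\sum_{i\in I_0}\bar\lambda_i\,\psi(i)^2/\pi(i)^2.$$

It is negative because $\psi$ cannot vanish on all of $I_+\cup I_0$. On a bounded region, $\Psi$ tends to $-\infty$ at the boundary, so it has exactly one critical point, which is nondegenerate. An unbounded region has a recession direction. Along it, no $|\pi(i)|$, $i\in I_0$, decreases and one increases, so the region contains no critical point.

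Thus the limit system has exactly $\binom{m-1}{r}$ solutions over $\bar x$, all nonsingular. By (4), this is the number of swings. Each of them continues to a unique stationary point of (12) with positive multipliers and a nonsingular Lagrange system. Critical points with $r\ge m$ have no swings and, by Step 1, are not limits. Step 1 and local uniqueness exclude further Fritz John points, and the indices follow from Theorem 3.1 as before. □

## 5 Linear Problems and the Common Parameter Scheme

For a large class of linear problems, the minimum depends only on $n$ and $k$.

**Theorem 5.1** *Let $f(x)=c^\top x$, $g_i(x)=a_i^\top x-d_i$, $J=0$, $p_i=1/S$ and $k=\lfloor\varepsilon S\rfloor$. Suppose that:*

- *any $n$ or fewer of the vectors $c,a_1,\dots,a_S$ are linearly independent;*
- *no point lies on $n+1$ of the hyperplanes $g_i=0$;*
- *the system $g_i\le0$, $i=1,\dots,S$, is solvable and (1) is bounded below.*

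*Then Assumption 2.1 holds for all large $b$. Problem (1) has exactly $\binom{n-1+k}{k}$ stationary points, and*

$$N_r=\binom{n-1}{r}\binom{n-1+k-r}{n-1},\qquad r=0,\dots,\min\{k,n-1\}.$$

*The total $N$ is the Delannoy number $D(n-1,k)$. If $k\geq1$, then*

$$N\ge2^{\,k(n-1)/(k+n-1)}\binom{n-1+k}{k}.\tag{16}$$

*Proof* By general position, each critical point has exactly $n$ active scenarios, positive multipliers and $q=0$.

For a set $R$ of at most $k$ scenarios, consider the linear program with the constraints $g_i\le0$, $i\notin R$. It is feasible and bounded below. Its solutions are exactly the critical points with $I_+\subset R$ and $I_0\cap R=\emptyset$. Positivity of the multipliers makes the solution unique. Hence the sublevel sets of this program are bounded, also after a shift of the right-hand sides, and Assumption 2.1 follows.

Let $n_j$ be the number of critical points with $|I_+|=j$. As in [15, 16], counting the sets $R$ of size $l$ according to their solutions gives

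$$\binom Sl=\sum_{j=0}^ln_j\binom{S-n-j}{l-j},\qquad l=0,\dots,k.$$

This triangular system has the unique solution $n_j=\binom{n-1+j}{j}$. To see that these numbers solve it, classify the sets $R\subset\{1,\dots,S\}$ by the number $j$ of their elements that precede the $n$-th element of the complement.

The stationary points of (1) are the critical points with $j=k$. Formula (4) gives $N_r=\binom{n-1}{r}n_{k-r}$. The sum of these numbers is a standard expression for $D(n-1,k)$, and another one is

$$D(n-1,k)=\sum_r2^r\binom{n-1}{r}\binom kr,$$

see [20]. The weights $\binom{n-1}{r}\binom kr/\binom{n-1+k}{k}$ form a hypergeometric distribution with mean $k(n-1)/(k+n-1)$. Jensen's inequality gives (16). □

For example, with $n=10$ and $k=5$, each such problem has $2002$ stationary points. Each of its sufficiently accurate nondegenerate regularizations has at least $22\,363$.

The indices also bound the number of auxiliary variables.

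**Corollary 5.1** *In the setting of Theorem 5.1, consider a regularization whose constraint functions are convex in $x$ for fixed $y$. If $t$ is large and (5) is nondegenerate, then $\dim y\ge\min\{k,n-1\}$. Hence, for $n>k\ge1$, problem (12) has both the fewest stationary points and the fewest auxiliary variables in this class.*

*Proof* The Hessian of the Lagrangian is positive semidefinite on the $x$-space, so every index is at most $\dim y$. By Theorems 3.1 and 5.1, the index $\min\{k,n-1\}$ occurs. □

Next, we show that the scheme of [1] is nondegenerate for almost every objective. In particular, in the setting of Theorem 5.1 and for almost every admissible $c$, it eventually has at least $D(n-1,k)$ stationary points.

**Proposition 5.1** *For almost every $c\in\mathbb R^n$ the following holds. If Assumption 2.1 is satisfied for the objective $f(x)+c^\top x$, then problem (6) with this objective and $t_1=\dots=t_S=t$ is nondegenerate for all large $t$.*

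*Proof* Fix $t$, disjoint sets of scenarios $B$ and $I$, and a set $J'\subset\{1,\dots,J\}$. Write the equations

$$g_i=0\ \ (i\in I),\qquad h_j=0\ \ (j\in J'),\qquad\sum_{i\in B}p_i(1-e^{-tg_i})=\varepsilon$$

as $\Gamma(x)=0$. Let $\mathcal M$ be the manifold of solutions at which $\nabla\Gamma$ has full row rank. The map

$$(x,\lambda_I,\mu_{J'},\alpha)\mapsto-\nabla f(x)-\nabla\Gamma(x)^\top(\lambda_I,\mu_{J'},\alpha),\qquad x\in\mathcal M,$$

is of class $C^1$ between manifolds of dimension $n$. By Sard's theorem, almost every $c$ is a regular value. Almost every $c$ also avoids the images of the hypersurfaces $\lambda_i=0$, $\lambda_i=\alpha p_it$ and $\mu_j=0$. Choose $c$ with these properties for all of the countably many $(t,B,I,J')$.

Suppose that (6) is degenerate for arbitrarily large $t$. Apply Lemma 4.1 to Fritz John points witnessing this, choosing $\kappa=0$ wherever MFCQ fails. The lemma excludes the latter case. Put $I=I_0(x)$ and $J'=J_0(x)$.

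The last row of $\nabla\Gamma(x)$ is a positive multiple of $\sum_{i\in B}\lambda_i\nabla g_i(x)$. This vector converges to a combination of $\nabla g_i(\bar x)$, $i\in B\cap I_0(\bar x)\ne\emptyset$, with positive coefficients. Since $I\subset I_0(\bar x)\setminus B$ and $J'\subset J_0(\bar x)$, we get $x\in\mathcal M$ for large $t$. By (10) and the choice of $c$, all active multipliers are positive and the Lagrange system is nonsingular. This is a contradiction. □

With a common parameter, the scheme can be very far from the minimum, even if only one scenario may be violated.

*Example 5.1* Let $n=S\ge3$, $p_i=\varepsilon=1/S$ and

$$f(x)=-\sum_ix_i,\qquad g_i(x)=x_i,\qquad h_i(x)=x_i-1.$$

Assumption 2.1 holds with $b=1$. The critical points are the $S$ unit vectors, which are stationary for (1), and the origin, which is not. The origin has $S-1$ swings. Hence both regularizations from Sect. 4 have exactly $2S-1$ stationary points for large $t$.

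Now take $t_1=\dots=t_S=t>\log2$. For any set $B$ with $|B|\ge2$, put $y_i=1-1/|B|$ for $i\in B$, $y_i=1$ otherwise, and $x_i=-t^{-1}\log y_i$. This point is stationary for (6) with

$$\gamma_i=\frac1{ty_i},\qquad\frac\alpha S=\frac1{t(1-1/|B|)},\qquad\beta_i=\frac\alpha S-\gamma_i.$$

Thus at least $2^S-S-1$ stationary points converge to the origin, while $S-1$ would suffice.

*Remark 5.1* Example 3.1 of [1] asserts that the regularized problems have no stationary points near a certain strict local minimum $\bar x^1$ of the CCP. This is not correct for large $t$. The $x$-projections of their feasible sets contain $X_0$ and shrink to it. Hence their minimizers over a small closed ball around $\bar x^1$ converge to $\bar x^1$, cf. [4], and they are stationary by Lemma 4.1. The slip occurs after equation (25) of [1]. Near $\bar x^1$ we have $g_1>g_2$, so the right-hand side of that equation tends to zero rather than to infinity.

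## 6 Conclusions

Under Assumption 2.1, the least number of stationary points of a sufficiently accurate nondegenerate regularization equals the total number of swings. Such a regularization therefore never has fewer stationary points than the CCP. For the linear problems of Theorem 5.1, it has more by a factor exponential in $\min\{k,n-1\}$. The scheme of [1] reaches the minimum after its parameters are graded, and for equal probabilities so does problem (12). Our results concern large $t$. They do not rule out a smoothing effect for moderate $t$, and they do not say which stationary point a solver will find.

## Appendix

The cycles in the following lemma are those used for near-cones in [14].

**Lemma 7.1** *For the cone $W$ in (7), the dimension of $H_r(W,W\setminus\{0\})$ is at least the number of swings $V$ with $q+|V|=r$.*

*Proof* Consider the simplicial complex

$$\Delta:=\{V\subset I_0:\ p(I_+\cup V)\le\varepsilon\}.$$

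The set $W$ is the product of $\mathbb R^q$ and the cone over $\Delta$. Hence $H_r(W,W\setminus\{0\})\cong\tilde H_{r-q-1}(\Delta)$, with the usual convention $\tilde H_{-1}(\{\emptyset\})=\mathbb R$.

Let $V$ be a swing. Since $p_i\ge p_{i^*}$ for all $i\in I_0$, the set $V$ is a maximal face of $\Delta$. For the same reason, replacing any element of $V$ by $i^*$ gives a face of $\Delta$. Thus the boundary of the simplex $V\cup\{i^*\}$ is a reduced cycle in $\Delta$ of dimension $|V|-1$.

This cycle contains $V$ with coefficient $\pm1$. It contains no other swing, since all its other faces contain $i^*$. A boundary in $\Delta$ has coefficient zero on every maximal face. Therefore the cycles of different swings are linearly independent in homology. □
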